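# On non-negative solutions to large systems of linear equations with heavy-tailed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian coefficients, Landmann and Engel found that $N$ random linear equations in $\alpha N$ unknowns acquire a non-negative solution at a finite ratio $\alpha_c$. We keep their right-hand side and ask how far a finite threshold extends to non-negative i.i.d. coefficients of infinite variance. For tails $P(a>t)\sim t^{-\nu}$ with $1\le\nu<2$ we prove that $\alpha_c$ stays bounded. For $0<\nu<1$ it diverges, and there is a sharp transition at
$$\alpha_c\sim\frac{(\log N)^{1-\nu}}{\Gamma(1-\nu)\,\nu^{\nu}(1-\nu)^{1-\nu}} .$$
Under a mild second-order tail condition this transition has a Gumbel profile. Outside the class of power laws, no moment below the second guarantees a finite threshold. For every $1\le p<2$ we construct a distribution with finite $p$-th moment and $\limsup\alpha_c/\log N\ge 2/p-1$. For a constant right-hand side this is optimal up to an absolute factor.

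## 1. Introduction

Balance equations for populations or concentrations are linear systems whose unknowns must be non-negative. In MacArthur's model of resource competition, for example, the solvability of such a system separates the shielded phase from the vulnerable one [2, 3]. Landmann and Engel [1] studied $N$ equations in $\alpha N$ unknowns with Gaussian coefficients and obtained a finite threshold $\alpha_c$ by a replica calculation. They expect that for coefficients with finite moments only the first two cumulants matter, and they leave more general inhomogeneity vectors open. The theory is developed further in [4, 5].

For continuous coefficients that are symmetric about zero, Wendel's theorem [6] gives $\alpha_c=2$ whatever the tails. Tikhomirov [7] covers symmetric subgaussian distributions with atoms, and the universality theorems of Oymak and Tropp [8] assume symmetry and more than four moments. Consumption rates, however, are non-negative. For arbitrary distributions, Hayakawa, Lyons and Oberhauser [9] estimate the necessary number of random vectors through the half-space depth. Their upper and lower bounds differ by a factor of order $N$, and their moment criterion for a linear threshold uses third moments. A recent replica theory for heavy-tailed matrices [10] treats regression with symmetric stable entries. We know of no earlier determination of the threshold for non-negative coefficients of infinite variance.

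Here we treat this case rigorously. Among power tails of index $0<\nu<2$, with the right-hand side of [1], the threshold is bounded exactly when $\nu\ge1$ (Theorems 1 and 2). For $\nu<1$ we locate the transition for every positive inhomogeneity vector whose components have bounded ratios. We also show by an example that a finite moment of order $p<2$ does not keep the threshold bounded (Theorem 3).

For $\nu<1$ the transition is governed by the single equation that is hardest to satisfy. Local obstructions of this kind are known to determine thresholds for fractional matchings in random hypergraphs [11], and extreme values govern the positivity of solutions of square systems in [12]. Our construction borrows from matching theory the strategy of treating the weakest vertices separately.

Section 2 defines the problem and gives a necessary and a sufficient condition for solvability. Section 3 computes the probability of the necessary condition, and Section 4 shows that it decides the transition. Section 5 discusses special cases, Section 6 treats lighter tails, and Section 7 concludes.

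## 2. Problem and notation

Let $\hat a$ be an $M\times N$ matrix, $M=\alpha N$. Its entries $a_{\mu i}$ are independent copies of a non-constant random variable $a\ge0$ whose distribution does not depend on $N$. Rows $\mu$ correspond to unknowns and columns $i$ to equations. We call the system
$$\hat a^T\mathbf x=\mathbf b,\qquad \mathbf x\ge\mathbf 0 \tag{1}$$
*solvable* if such an $\mathbf x$ exists. The probability $P_N(M)$ of solvability is non-decreasing in $M$, and we put
$$\alpha_c(N)=N^{-1}\min\{M:\ P_N(M)\ge1/2\}.$$
The inhomogeneity used in [1] is
$$b_i=B+\gamma g_i/\sqrt N , \tag{2}$$
with standard Gaussians $g_i$ independent of each other and of $\hat a$. We fix $B>0$ and $\gamma\ge0$.

Write $\bar F(t)=P(a>t)$. We say that $a$ has a *power tail* of index $\nu$ if
$$t^\nu\bar F(t)\to1\qquad(t\to\infty). \tag{3}$$
The value of the limit is immaterial, since rescaling $a$ or $\mathbf b$ does not affect solvability. For the profile of the transition we also use
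$$t^\nu\bar F(t)=1+o(1/\log t). \tag{4}$$
After rescaling, (4) holds for Pareto, Fréchet and one-sided stable laws.

Throughout, $L=\log N$, brackets $\langle\cdot\rangle$ denote averages, and "whp" means with probability tending to one. Positive constants $c,C$ may depend on the fixed parameters of the model. We repeatedly use Chernoff's bound: a sum $X$ of independent variables with values in $[0,t]$ satisfies
$$P\big(X\ge2\langle X\rangle+st\big)\le e^{-s}. \tag{5}$$

For positive $\mathbf b$ it is convenient to normalize the rows. Put
$$u_{\mu i}=\frac{a_{\mu i}/b_i}{\max_j a_{\mu j}/b_j}\in[0,1],\qquad S_i=\sum_\mu u_{\mu i},$$
with $u_{\mu i}=0$ for a vanishing row. Then (1) is equivalent to $\sum_\mu z_\mu u_{\mu i}=1$ for all $i$, with $\mathbf z\ge\mathbf 0$. We call $S_i$ the *capacity* of equation $i$.

**Lemma 1.** *(a) If (1) is solvable, then $S_i\ge1$ for all $i$.*

*(b) The system (1) is solvable if there are disjoint groups of rows $G_1,\dots,G_N$ and weights $z_\mu\ge0$ such that, for every $i$,*
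$$\sum_{\mu\in G_i}z_\mu u_{\mu i}\ \ge\ 1\ \ge\ \sum_{k\ne i}\sum_{\mu\in G_k}z_\mu u_{\mu i}. \tag{6}$$

*Proof.* (a) Every non-zero row has an entry equal to one, so its weight in a solution is at most one.

(b) Put $V_{ki}=\sum_{\mu\in G_k}z_\mu u_{\mu i}$. The map $t_i\mapsto(1-\sum_{k\ne i}t_kV_{ki})/V_{ii}$ sends $[0,1]^N$ into itself, so it has a fixed point by Brouwer's theorem. Giving $\mu\in G_k$ the weight $t_kz_\mu$, and all other rows the weight zero, yields a solution. ∎

Part (b) is a variant of a criterion of Kaykobad [13]. We call the left side of (6) the *supply* of equation $i$ and the right side its *load*.

## 3. Capacity of the weakest equation

In Sections 3 and 4 we assume (3) with $0<\nu<1$. The vector $\mathbf b$ is deterministic with $1\le b_i\le K$ for a fixed $K$, and all estimates are uniform in such $\mathbf b$. Define
$$C_\nu=\frac1{\Gamma(1-\nu)\,\nu^\nu(1-\nu)^{1-\nu}},\qquad w_i=\frac{b_i^{-\nu}}{\sum_jb_j^{-\nu}},$$
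$$I_i=\Big(\frac{Mw_i}{C_\nu}\Big)^{1/(1-\nu)},\qquad \Lambda(M)=\sum_i\frac{e^{-I_i}}{\sqrt{2\pi\nu I_i}} .$$
Let $M_c$ be the real value of $M$ at which $\sum_ie^{-I_i}=1$. Since $w_i\asymp1/N$, we have $M_c\asymp NL^{1-\nu}$.

For now let $M=(1+o(1))M_c$. Then $I_i\asymp L$ and $\sum_ie^{-I_i}=N^{o(1)}$. We use the small parameters
$$\sigma=L^{-2},\qquad\tau=N^{-1/20},\qquad\varepsilon=\tau^{(1-\nu)/2},\qquad\omega=N^{-1/4}+\sup_{t\ge N^{1/4}}|t^\nu\bar F(t)-1| .$$
Here $\omega\to0$, and under (4) also $\omega L\to0$.

**Lemma 2.** *For a single row, fixed $k$ and distinct $i_1,\dots,i_k$,*
$$P(u_{i_1}>t,\dots,u_{i_k}>t)\le C_k\,(t^{-\nu}/N)^k\qquad(0<t<1), \tag{7}$$
$$P(u_i>t)=(1+O(\omega))\,w_i\,t^{-\nu}\qquad(\tau\le t<1). \tag{8}$$

*Proof.* Let $m$ be the maximum of $a_j/b_j$ over the remaining indices. For $s\ge1$ we have $P(m\le s)\le\exp(-cNs^{-\nu})$, and hence $\langle m^{-k\nu};m>1\rangle\le CN^{-k}$. The event in (7) implies $a_{i_l}>tm$ for all $l$. Since $\bar F(s)\le Cs^{-\nu}$, its probability is at most $e^{-cN}+Ct^{-k\nu}N^{-k}$. This proves (7).

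For $k=1$ we have exactly $P(u_i>t)=\langle\bar F(b_itm)\rangle$. Put $s_0=N^{1/(2\nu)}$ and $W=\sum_jb_j^{-\nu}$. For $s\ge s_0$,
$$P(m\le s)=\exp\big(-(1+O(\omega))Ws^{-\nu}\big).$$
Thus $P(m\le s_0)\le e^{-c\sqrt N}$, and integration gives $\langle m^{-\nu};m>s_0\rangle=(1+O(\omega))/W$. On $\{m>s_0\}$ we have $b_itm\ge N^{1/4}$, so $\bar F(b_itm)=(1+O(\omega))(b_itm)^{-\nu}$. This gives (8). ∎

By (7), $\langle u_j;u_j\le t\rangle\le Ct^{1-\nu}/N$. By (5), for any given $t\le1$, whp the entries not exceeding $t$ sum to at most $C(\alpha t^{1-\nu}+tL)$ in every column. Taking $t=1,\sigma,\tau$, we find that whp, for all $j$,
$$S_j\le CL,\qquad\sum_{\mu:\,u_{\mu j}\le\sigma}u_{\mu j}\le CL^{\nu-1},\qquad\sum_{\mu:\,u_{\mu j}\le\tau}u_{\mu j}\le\varepsilon. \tag{9}$$
We may therefore work with the truncated capacities $S_i^\tau=\sum_{\mu:\,u_{\mu i}>\tau}u_{\mu i}$.

Equation (8) suggests a comparison with a one-sided stable law. Let $X_\theta$ be the sum of the points of a Poisson process on $(0,\infty)$ that has on average $\theta t^{-\nu}$ points above $t$. Its Laplace transform is $\exp(-\theta\,\Gamma(1-\nu)\lambda^\nu)$. The classical asymptotics of its lower tail [14, Section 2.5] reads
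$$P(X_\theta<s)\sim\frac{e^{-I}}{\sqrt{2\pi\nu I}}\qquad\text{as}\quad I:=\Big(\frac{\theta s^{-\nu}}{C_\nu}\Big)^{1/(1-\nu)}\to\infty. \tag{10}$$

**Lemma 3.** *For $1-\varepsilon\le s\le1+2\varepsilon$,*
$$P\big(\min_iS_i^\tau\ge s\big)=\exp\big(-\Lambda(M)\,e^{O(\omega L)+o(1)}\big)+o(1).$$

*Proof.* Let $Y_i$ be $S_i^\tau$ computed with a Poisson number of rows of mean $M$, and put $p_i=P(Y_i<s)$. We first show that, for fixed $k$ and uniformly in distinct $i_1,\dots,i_k$,
$$P(S^\tau_{i_1}<s,\dots,S^\tau_{i_k}<s)=(1+o(1))\,p_{i_1}\cdots p_{i_k}. \tag{11}$$

Only rows exceeding $\tau$ at some $i_l$ matter. A row does so with probability $q\le C/(\tau N)$, and the event in (11) allows at most $2k/\tau$ such rows. For $n\le2k/\tau$, the binomial and Poisson probabilities of having exactly $n$ such rows have ratio
$$\exp O(n^2/M+nq+Mq^2)=1+o(1).$$
Given $n$, these rows have the same law in both models, so we may pass to the Poisson model.

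There, the rows exceeding $\tau$ at two or more of the $i_l$ are independent of all others. By (7) they are absent with probability $1-O(M\tau^{-2}N^{-2})$. The event in (11) and its $k$ constituent events are preserved under deletion of rows. Deleting these particular rows therefore changes each of their probabilities by a factor $1+o(1)$. After the deletion the $k$ sums are independent, which proves (11).

Next we estimate $p_i$. Put $\theta_\pm=(1\pm C\omega)Mw_i$. Poisson processes whose mean numbers of points above each level are ordered can be coupled monotonically. By (8), $Y_i$ thus lies stochastically between the sums $\sum_{x>\tau}\min(x,1)$ over the processes with parameters $\theta_-$ and $\theta_+$. In particular,
$$p_i\ge P(X_{\theta_+}<1-\varepsilon).$$
The points $x\le\tau$ are independent of the others. Their sum has mean $O(L\varepsilon^2)$, so it is at most $\varepsilon$ whp. Separating the cases of no point and one point above $1$, we obtain
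$$p_i\le(1+o(1))\big[P(X_{\theta_-}<1+3\varepsilon)+\theta_-P(X_{\theta_-}<3\varepsilon)\big].$$
By (10) the last term is at most $\exp(-N^c)$, and
$$p_i=(2\pi\nu I_i)^{-1/2}\exp\big(-I_i+O(\omega L)+o(1)\big).$$

In particular $\max_ip_i\to0$. Along a subsequence on which $\sum_ip_i$ has a finite limit, (11) and the method of factorial moments show that the number of $i$ with $S_i^\tau<s$ is asymptotically Poisson. If $\sum_ip_i\to\infty$, then (11) with $k=1,2$ and Chebyshev's inequality show that this number is positive whp. In both cases it vanishes with probability $\exp(-\sum_ip_i)+o(1)$. ∎

## 4. The transition point

The capacity $S_i$ is the supply that equation $i$ would receive if every unknown took its largest conceivable value. It ignores all competition between equations. We now show that this competition costs almost nothing.

**Proposition.** *Let $M=(1+o(1))M_c$. Then whp the following implication holds: if $\min_iS_i^\tau\ge1+2\varepsilon$, then (1) is solvable.*

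*Proof.* We construct groups satisfying (6), with all weights at most one. Say that row $\mu$ *meets* equation $j$ if $u_{\mu j}>\sigma$. Put $H=L^{(1-\nu)/3}$. The first $\lceil H^2N\rceil=o(M)$ rows form the first batch, and the others form the second.

*Step 1: most equations are supplied by specialists.* Call row $\mu$ a *specialist* for $i$ if $a_{\mu i}>H\sum_{j\ne i}a_{\mu j}$. For large $N$ this implies $u_{\mu i}=1$ and $u_{\mu j}\le Ka_{\mu j}/a_{\mu i}$.

The bound
$$P\Big(\sum_ja_j>R\Big)\le N\langle\min(1,a/R)\rangle\le CNR^{-\nu}$$
shows that a row sum is at most $CN^{1/\nu}$ with probability at least $1/2$. Hence a row is a specialist for $i$ with probability at least $cH^{-\nu}/N$. The first batch therefore contains fewer than two specialists for $i$ with probability at most $e^{-cH}$. For every equation that has two, select the first two.

Call $j$ *overloaded* if the entries $u_{\mu j}$ of the rows selected for other equations sum to more than $H^{-1/2}$. Condition on which rows are specialists for which equations. The rows remain independent. In a specialist for $i$, the ratios $a_{\mu j}/a_{\mu i}$, $j\ne i$, are exchangeable and have sum below $1/H$. The sum at $j$ thus has terms in $[0,K/H]$ and mean at most $2K/H$. By (5), $j$ is overloaded with probability at most $e^{4-\sqrt H/K}$.

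Let $\mathcal B$ consist of the equations that lack two specialists or have a selected row meeting an overloaded equation. It depends only on the first batch. By (9), each equation is met by at most $CL^3$ rows. Since $e^{-c\sqrt H}$ decays faster than every power of $L$, Markov's inequality gives
$$|\mathcal B|\le NL^{-12}\quad\text{whp}.$$
For $i\notin\mathcal B$ let $G_i$ consist of its two selected rows, each with weight one. In the load that these groups put on any equation, the entries above $\sigma$ contribute at most $H^{-1/2}$.

*Step 2: the equations in $\mathcal B$ are supplied by many small entries.* Condition on the first batch and reveal the second batch row by row. Let $W_\mu$ consist of $\mathcal B$ and all equations met by an earlier row of this batch that also meets $\mathcal B$. By (7), the final set has mean size at most
$$|\mathcal B|\,(1+C\alpha\sigma^{-2\nu})\le CNL^{-8}.$$
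So whp $|W_\mu|\le NL^{-7}$ throughout.

Say that $\mu$ is *lost* to $i$ if it meets both $i$ and some $j\in W_\mu\setminus\{i\}$. As long as $|W_\mu|\le NL^{-7}$, this has conditional probability at most $CL^{-3}/N$, by (7). Put $r=\lceil L/\log L\rceil$. The probability that $r$ rows are lost to $i$ while this size bound holds is at most
$$(C\alpha L^{-3})^r\le L^{-2r}\le N^{-2}.$$
Thus whp every equation loses fewer than $r$ rows.

Put $\kappa=\sqrt{\log L}/L$ and $f(u)=u\,\mathbf 1_{\{\sigma<u\le\kappa\}}$. Let $T_i$ be the sum of $f(u_{\mu i})$ over the second batch. For $i\in\mathcal B$ let $G_i$ consist of the rows of this batch that have $f(u_{\mu i})>0$ and are not lost to $i$. Give them weight $1-\eta$, where the constant $\eta\in(0,1/2)$ is chosen below.

These groups are disjoint, because $\mathcal B\subseteq W_\mu$. Any equation $j$ is met by at most one row of the groups $G_i$ with $i\in\mathcal B\setminus\{j\}$, because a second such row would be lost. Finally, since $r\kappa\to0$,
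$$\sum_{\mu\in G_i}u_{\mu i}\ge T_i-o(1)\qquad(i\in\mathcal B). \tag{12}$$

*Step 3: the equations with small $T_i$ are far apart.* Call $i$ *critical* if $T_i<1+3\eta$. Put $\lambda_i=\nu I_i/(1-\nu)\asymp L$, and choose $\eta$ so that $3\eta\lambda_i\le L/30$ for all $i$. Since $\lambda_i\sigma\to0$ and $\lambda_i\kappa\to\infty$, (8) gives
$$\psi_i:=\big\langle1-e^{-\lambda_if(u_i)}\big\rangle\ge\int_\sigma^\kappa\lambda_ie^{-\lambda_it}P(u_i>t)\,dt-P(u_i>\kappa)=(1-o(1))\,w_i\Gamma(1-\nu)\lambda_i^\nu .$$
By the definition of $C_\nu$, we have $Mw_i\Gamma(1-\nu)\lambda_i^\nu=I_i+\lambda_i$. The exponential Markov inequality yields
$$P(i\text{ critical})\le\exp\big(-I_i+3\eta\lambda_i+o(L)\big)\le\pi_i:=N^{1/25}e^{-I_i},$$
and $\sum_i\pi_i\le N^{1/20}$. For $i\ne j$, (7) gives
$$\big\langle e^{-\lambda_if(u_i)-\lambda_jf(u_j)}\big\rangle\le1-\psi_i-\psi_j+CL^4/N^2 ,$$
so both are critical with probability at most $\pi_i\pi_j$. Both bounds remain valid when up to eight specified rows are deleted.

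Form the bipartite graph in which row $\mu$ is adjacent to equation $j$ if $u_{\mu j}>\tau$. We claim that whp the balls of radius four around the critical equations are pairwise disjoint and induce trees.

If not, there is either a path joining two critical equations or a connected unicyclic subgraph containing one, in both cases with $e\le8$ edges. Mark these $k=2$ or $k=1$ critical equations. If the subgraph has $m$ rows and $n$ equations, then $e=m+n-k+1$. The marked equations stay critical when the $m$ rows are deleted, and this latter event is independent of those rows. By (7), the mean number of subgraphs of each of the finitely many shapes is at most
$$CM^mN^{n-k}\Big(\frac{\tau^{-\nu}}N\Big)^e\Big(\sum_i\pi_i\Big)^k\le C\alpha^8N^{-1+8/20+2/20}\to0 .$$
This proves the claim.

*Step 4: the critical equations receive almost their full capacity.* Let $D$ be the set of equations within distance two of a critical one. For critical $i$, replace $G_i$ by the set of all rows adjacent to $i$, with weight $1-\varepsilon$. For non-critical $k$, remove from $G_k$ every row adjacent to $D\setminus\{k\}$. The groups are again disjoint.

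Each non-critical group loses at most one row. Indeed, a row $\mu$ removed from $G_k$ is adjacent to $k$ and to some $j\ne k$ of depth at most two in one of the trees. So $\mu$ and $k$ lie in that tree. If $\mu$ were a child of $k$, then $j$ would have depth at least four. Hence $\mu$ is the parent of $k$, which is unique.

All supplies are at least one:

- A critical equation has supply $(1-\varepsilon)S_i^\tau\ge(1-\varepsilon)(1+2\varepsilon)\ge1$.
- A non-critical equation outside $\mathcal B$ retains a specialist of weight one.
- A non-critical equation in $\mathcal B$ has supply at least $(1-\eta)(1+2\eta)\ge1$, by (12) and $\kappa\to0$.

It remains to bound the loads. Let $j\in D$. At most one row of a group other than $G_j$ is adjacent to $j$, namely its parent, which has weight $1-\varepsilon$. By (9), all non-adjacent rows together add at most $\varepsilon$.

Now let $j\notin D$. No row of a critical group meets $j$. By Steps 1 and 2 and (9), its load is at most
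$$H^{-1/2}+(1-\eta)+CL^{\nu-1}<1.$$
Lemma 1(b) completes the proof. ∎

**Theorem 1.** *Let $a\ge0$ satisfy (3) with $0<\nu<1$, and let $1\le b_i\le K$ with $K$ fixed. For every fixed $\delta>0$,*
$$P_N(M)\to0\ \text{ for }M\le(1-\delta)M_c,\qquad P_N(M)\to1\ \text{ for }M\ge(1+\delta)M_c .$$
*If (4) also holds, then*
$$\sup_{M\ge1}\big|P_N(M)-e^{-\Lambda(M)}\big|\to0 . \tag{13}$$
*Both statements are uniform in $\mathbf b$.*

*Proof.* For $M=(1+o(1))M_c$, the Proposition, Lemma 1(a) and (9) give
$$P\big(\min_iS_i^\tau\ge1+2\varepsilon\big)-o(1)\le P_N(M)\le P\big(\min_iS_i^\tau\ge1-\varepsilon\big)+o(1).$$
Lemma 3 evaluates both sides.

Put $\delta_N=\sqrt\omega+L^{-1/2}$. Passing from $M_c$ to $(1\pm\delta_N)M_c$ raises or lowers each $I_i$ by at least $c\delta_NL$, which dominates $\omega L+\log L$. Hence $P_N$ and $e^{-\Lambda}$ both tend to zero at the lower of these two points and to one at the upper. Monotonicity in $M$ gives the first statement, and also (13) outside this interval. Inside the interval, (13) follows from Lemma 3 because $\omega L\to0$ under (4). ∎

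## 5. Special cases

### 5.1. Nearly constant inhomogeneity and the coupon collector

For the inhomogeneity (2) we have $w_i=(1+O(N^{-1/3}))/N$ for all $i$, whp. Near the transition this changes each $I_i$ by only $o(1)$. Conditioning on $\mathbf b$ in Theorem 1 gives the following.

**Corollary.** *Assume (2), and (3) with $0<\nu<1$. Then the transition is sharp and*
$$\alpha_c(N)\sim C_\nu(\log N)^{1-\nu}.$$
*If (4) also holds, then for every real $x$,*
$$P_N(\lfloor\alpha N\rfloor)\to\exp(-e^{-x})\qquad\text{at}\quad\alpha=C_\nu\Big(\log N-\tfrac12\log(2\pi\nu\log N)+x\Big)^{1-\nu}.$$

Under (4) the window in $\alpha$ therefore has width of order $(\log N)^{-\nu}$. It shrinks to zero while its position moves to infinity.

For the Lévy distribution, $\nu=1/2$, we find $\alpha_c\sim2\sqrt{(\log N)/\pi}$. As $\nu\to0$ we have $C_\nu\to1$, and the formula approaches the coupon collector's $M=N\log N$ [15]. This is the threshold one obtains when every unknown enters a single equation.

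### 5.2. Resource competition with unequal influxes

In MacArthur's model, $a_{\mu i}$ is the rate at which species $\mu$ consumes resource $i$, and $b_i$ is the influx of that resource. Let the $b_i$ be i.i.d. and independent of $\hat a$, with compact support in $(0,\infty)$ and upper endpoint $b_+$. Whp all $Nw_i$ are at least $b_+^{-\nu}/\langle b^{-\nu}\rangle-o(1)$, and a positive fraction of them lie within any fixed distance of this value. For a power tail with $0<\nu<1$, Theorem 1 therefore gives
$$\alpha_c(N)\sim C_\nu\,\big\langle(b_+/b)^\nu\big\rangle\,(\log N)^{1-\nu}.$$
The bottleneck is an abundant resource that the available species cannot use up.

Fluctuations of order one in the influxes thus cost only a constant factor. For bounded consumption rates they require exponentially many species. To see this, take $y_i=y_0-b_i$ with $\langle b\rangle<y_0<\langle b^2\rangle/\langle b\rangle$. Then $\mathbf b\cdot\mathbf y<0$ and $\sum_iy_i\ge cN$ whp. Solvability needs a row with $\mathbf a_\mu\cdot\mathbf y<0$, and by Hoeffding's inequality each row has this property with probability at most $e^{-cN}$.

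## 6. Lighter tails and the role of the variance

The exponent $1-\nu$ vanishes at $\nu=1$, which suggests that the threshold is bounded from there on. For power tails this is correct.

**Theorem 2.** *Let $a\ge0$ satisfy (3) with $1\le\nu<2$, and let $\mathbf b$ be given by (2). Then $\limsup_N\alpha_c(N)<\infty$.*

One might then expect a finite mean to suffice in general. It does not.

**Theorem 3.** *Let $\mathbf b$ be given by (2).*

*(a) For every $1\le p<2$ there is a random variable $a\ge0$ with $\langle a^p\rangle<\infty$ such that, for all $B>0$ and $\gamma\ge0$,*
$$\limsup_{N\to\infty}\frac{\alpha_c(N)}{\log N}\ge\frac2p-1 .$$

*(b) Let $\gamma=0$ and $1\le p\le2$. For every non-constant $a\ge0$ with $\langle a^p\rangle<\infty$,*
$$\alpha_c(N)\le C_0\Big(\frac2p-1\Big)\log N+O(1),$$
*where $C_0$ is an absolute constant. The bound for $p=1$ holds without any moment assumption.*

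### 6.1. Upper bounds from the dual problem

As in [1] we use Farkas' lemma. Let $\bar a_\mu$ be the mean of row $\mu$, and write
$$\mathbf a_\mu=\bar a_\mu\mathbf 1+\rho_\mu\mathbf v_\mu,\qquad\rho_\mu=\|\mathbf a_\mu-\bar a_\mu\mathbf 1\|_2,$$
with $\mathbf v_\mu=\mathbf 0$ if $\rho_\mu=0$. Write also $\mathbf b=\bar b(\mathbf 1+\boldsymbol\delta)$ with $\boldsymbol\delta\perp\mathbf 1$. Whp $\bar b>0$ and $\hat a\ne0$, which we now assume.

If (1) is unsolvable, there is a vector $\mathbf y+m\mathbf 1$, with $\mathbf y\perp\mathbf 1$, such that
$$\rho_\mu\mathbf v_\mu\cdot\mathbf y+Nm\bar a_\mu\ge0\ \text{ for all }\mu,\qquad\boldsymbol\delta\cdot\mathbf y+Nm<0 .$$
Here $\mathbf y\ne\mathbf 0$ because $\hat a\ne0$. With $x_-=\max(-x,0)$ it follows that
$$\rho_\mu(\mathbf v_\mu\cdot\mathbf y)_-\le\bar a_\mu|\boldsymbol\delta\cdot\mathbf y|\quad\text{for all }\mu. \tag{14}$$

On $\mathbf 1^\perp$ define $[\mathbf y]=N\langle|\mathbf v\cdot\mathbf y|\rangle$. By (19) below, this is a norm for large $N$. Let $\mathbf Z=\sum_\mu\epsilon_\mu\mathbf v_\mu$ with independent random signs $\epsilon_\mu$, and put $[\mathbf Z]_*=\sup_{[\mathbf y]\le1}\mathbf Z\cdot\mathbf y$.

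Exchangeability gives $\langle\mathbf v\rangle=\mathbf 0$, so $\sum_\mu(\mathbf v_\mu\cdot\mathbf y)_-$ has mean $\alpha[\mathbf y]/2$. Symmetrization and the contraction principle for the 1-Lipschitz function $x_-$ [16] give
$$\Big\langle\sup_{[\mathbf y]\le1}\Big(\frac\alpha2[\mathbf y]-\sum_\mu(\mathbf v_\mu\cdot\mathbf y)_-\Big)\Big\rangle\le2\big\langle[\mathbf Z]_*\big\rangle .$$
Hence, by Markov's inequality, if $\langle[\mathbf Z]_*\rangle\le\alpha/32$, then with probability at least $3/4$
$$\sum_\mu(\mathbf v_\mu\cdot\mathbf y)_-\ge\frac\alpha4[\mathbf y]\quad\text{for all }\mathbf y\perp\mathbf 1. \tag{15}$$
We shall show that (14) and (15) are incompatible.

Since $|v_i|\le1$ and $\langle v_i^2\rangle\le1/N$, we have
$$\langle e^{sZ_i}\rangle\le e^{s^2\alpha}\qquad(|s|\le1). \tag{16}$$
For $k\le N/2$, let $i_k$ and $j_k$ be the positions of the $k$-th largest and $k$-th smallest components of $\mathbf y$, and put $d_k=y_{i_k}-y_{j_k}$. The $d_k$ are non-negative and non-increasing. Let $Z_1^*\ge Z_2^*\ge\dots$ be the ordered values $|Z_i|$. Subtracting a median from $\mathbf y$ does not change $\mathbf Z\cdot\mathbf y$, so
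$$\mathbf Z\cdot\mathbf y\le\sum_kd_kZ_k^* . \tag{17}$$
In the same way $|\boldsymbol\delta\cdot\mathbf y|\le\|\boldsymbol\delta\|_\infty\|d\|_1$.

To bound $[\mathbf y]$ from below, put $\Delta_k=v_{i_k}-v_{j_k}$. Swap $v_{i_k}$ and $v_{j_k}$ with probability $1/2$, independently for each $k$. This preserves the law of $\mathbf v$ and turns $\mathbf v\cdot\mathbf y$ into a fixed number plus $\frac12\sum_k\pm d_k\Delta_k$. Adding a fixed number cannot decrease the mean modulus of a symmetric variable. Khintchine's inequality $\langle|\sum_k\pm c_k|\rangle\ge\|c\|_2/\sqrt2$ [17] thus gives
$$[\mathbf y]\ge\frac N3\Big\langle\Big(\sum_kd_k^2\Delta_k^2\Big)^{1/2}\Big\rangle . \tag{18}$$
Since $\|\Delta\|_2\le\sqrt2$, the square root is at least $\sum_kd_k\Delta_k^2/\sqrt2$ by Cauchy–Schwarz. Moreover $\langle\Delta_k^2\rangle=2P(\rho>0)/(N-1)\ge1/N$ for large $N$. Therefore
$$[\mathbf y]\ge\|d\|_1/5 . \tag{19}$$

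*Proof of Theorem 3(b).* There is $c>0$ with $P(|a_1-a_2|\ge c)\ge c$. By Markov's inequality, $\rho\le\|\mathbf a\|_p\le CN^{1/p}$ with probability at least $1-c/2$. So $\langle|\Delta_k|\rangle\ge c'N^{-1/p}$, and (18) with Jensen's inequality gives
$$[\mathbf y]\ge c''N^{1-1/p}\|d\|_2 .$$
For $p=1$ this follows from (19) without a moment assumption.

Put $T=\alpha/200$ and use $Z_k^*\le T+(Z_k^*-T)_+$ in (17). Then
$$[\mathbf Z]_*\le5T+CN^{1/p-1}\Big(\sum_i(|Z_i|-T)_+^2\Big)^{1/2}.$$
By (16) with $s=\pm1/400$, we have $\langle(|Z_i|-T)_+^2\rangle\le Ce^{-\alpha/C_0}$ with $C_0=400^2$. Hence
$$\big\langle[\mathbf Z]_*\big\rangle\le\frac\alpha{40}+C\big(N^{2/p-1}e^{-\alpha/C_0}\big)^{1/2}.$$
This is at most $\alpha/32$ once $\alpha\ge C_0(2/p-1)L+C'$. For $\boldsymbol\delta=\mathbf 0$, (15) contradicts (14), so $P_N\ge3/4-o(1)$. ∎

*Proof of Theorem 2.* Put $R=N^{1/\nu}$ and $t_k=A(kN)^{1/(2\nu)}$, with a large constant $A$. For a single row let $E_k$ be the event that $t_k<a_{i_k}\le2AR$ and that the following three conditions hold:

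- $a_{j_k}\le t_k/2$;
- $a_{i_l}\le t_l$ for all $l\ne k$;
- the entries other than $a_{i_k}$ have Euclidean norm at most $AR$.

The three conditions are independent of $a_{i_k}$. Since $\nu<2$, one of them fails with probability at most
$$o(1)+CA^{-\nu}\sum_l(lN)^{-1/2}+N\big\langle\min\big(1,a^2/(AR)^2\big)\big\rangle\le o(1)+CA^{-\nu}\le\tfrac12 .$$
The events $E_k$ are disjoint, and $\Delta_k\ge a_{i_k}/(6AR)$ on $E_k$.

For $t_k\le t\le AR$, (3) and $\nu\ge1$ give $\langle a;t<a\le2t\rangle\ge ct^{1-\nu}\ge c'R/N$. The interval $(t_k,2AR]$ contains at least $\log_2(N/k)/(2\nu)$ disjoint intervals $(t,2t]$. Thus (18) yields
$$[\mathbf y]\ge c\sum_kd_k\log(N/k).$$

For $\alpha\ge1$ put $\Sigma=N^{-1}\sum_ie^{|Z_i|/\sqrt\alpha}$. By (16), $\langle\Sigma\rangle\le2e$. From $ke^{Z_k^*/\sqrt\alpha}\le N\Sigma$ we get $Z_k^*\le\sqrt\alpha\,(1+2\Sigma)\log(N/k)$ for $k\le N/2$. With (17) this gives $\langle[\mathbf Z]_*\rangle\le C\sqrt\alpha$. For a large constant $\alpha$, (15) therefore holds with probability at least $3/4$.

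It remains to control the right side of (14). Put $\chi=(1/\nu-1/2)/3>0$. By (3) and (5), whp every row has an entry above $N^{1/2+2\chi}$ and at most $3N^{1-\chi}$ entries above $N^\chi$. Then
$$N\bar a_\mu\le N^{1+\chi}+\sqrt{3N^{1-\chi}}\,\|\mathbf a_\mu\|_2\le3N^{(1-\chi)/2}\|\mathbf a_\mu\|_2 .$$
As $\rho_\mu^2=\|\mathbf a_\mu\|_2^2-N\bar a_\mu^2$, it follows that $N\bar a_\mu/\rho_\mu\le4N^{(1-\chi)/2}$. Also $\|\boldsymbol\delta\|_\infty\le L/\sqrt N$ whp. So (14) and (19) would give
$$\sum_\mu(\mathbf v_\mu\cdot\mathbf y)_-\le20\,\alpha LN^{-\chi/2}[\mathbf y],$$
contradicting (15). Hence $P_N\ge3/4-o(1)$. ∎

### 6.2. An example with a finite $p$-th moment

*Proof of Theorem 3(a).* We give the tail rare stretches on which it decays very slowly. At suitable system sizes, the largest entries of every row come from such a stretch.

*The distribution.* For large $N$ put $\epsilon=1/\log L$ and $s_j=\epsilon(1+\epsilon)^j$ for $j\ge0$. Let $J$ be the first index with $s_J\ge2L$, so that $J=O(\log^2L)$. Let $s$ be exponential with mean $N$. Define $h^{(N)}=0$ if $s>s_J$, and otherwise
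$$h^{(N)}=N^{1/p}L^{-2-4j},\qquad j=\min\{l:\ s\le s_l\}.$$
Then $P(h^{(N)}\ne0)\le3L/N$ and $\langle(h^{(N)})^p\rangle\le3/L$. The smallest non-zero value is $t=N^{1/p-o(1)}$.

Let $a=\sum_kh^{(N_k)}$ with independent summands, where $N_k$ grows so fast that
$$\sum_k(\log N_k)^{-1/p}<\infty,\qquad\sum_{l<k}N_l\le\log N_k,\qquad N_k^3\sum_{l>k}\frac{\log N_l}{N_l}\to0 .$$
By Minkowski's inequality, $\langle a^p\rangle<\infty$. Fix $0<\beta<2/p-1$, and take $N=N_k$ and $M=\lfloor\beta NL\rfloor$. It suffices to show that (1) is unsolvable whp as $k\to\infty$.

*The matrix.* Whp the summands with $l>k$ vanish in all entries. Then
$$a_{\mu i}=h_{\mu i}+m+\xi_{\mu i},$$
where $h_{\mu i}$ is the $k$-th summand, $0\le m\le L$ is a constant, and the $\xi_{\mu i}$ are independent, centred and bounded by $L$. Whp the operator norm of $\hat\xi$ is at most $CL(\sqrt M+\sqrt N)\le L^2\sqrt N$ [18, Section 4.4]. Also whp, every row of $\hat h$ is non-zero, every row and column of $\hat h$ has at most $L^3$ non-zero entries, and $\|\mathbf b-B\mathbf 1\|_2\le2\gamma$.

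Let $s_{\mu i}$ be the exponential variable defining $h_{\mu i}$. Say that row $\mu$ *favours* $i$ if
$$s_{\mu i}\le\epsilon+(1+\epsilon)\min_{j\ne i}s_{\mu j}.$$
A row favours a given equation with probability at most $(1+o(1))/N$, and two given equations with probability $O(N^{-2})$. Let $\mathcal I$ be the set of equations favoured by no row. Since $M/N^2\to0$, the second moment method gives $|\mathcal I|\ge N^{1-\beta-o(1)}$ whp. If $j(\mu)$ is a position of the largest entry in row $\mu$ of $\hat h$, the definition of the levels $s_j$ gives
$$h_{\mu i}\le L^{-4}h_{\mu j(\mu)}\qquad\text{for all }\mu\text{ and all }i\in\mathcal I. \tag{20}$$

*The contradiction.* Suppose that $\mathbf x$ solves (1). Then
$$\mathbf f:=\hat h^T\mathbf x=r\mathbf 1+\mathbf e,\qquad r=B-m\sum_\mu x_\mu,\qquad\mathbf e=\mathbf b-B\mathbf 1-\hat\xi^T\mathbf x .$$
Since $f_j\ge t\sum_{\mu:\,j(\mu)=j}x_\mu$, we have $t\|\mathbf x\|_2\le\|\mathbf f\|_2$. Put $\vartheta=L^2\sqrt N/t=N^{1/2-1/p+o(1)}$, which tends to zero. Then
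$$\|\mathbf e\|_2\le2\gamma+\vartheta\|\mathbf f\|_2,\qquad B\le|r|+\vartheta\|\mathbf f\|_2,\qquad\|\mathbf f\|_2\le|r|\sqrt N+\|\mathbf e\|_2 .$$
Use the second inequality to bound $2\gamma=(2\gamma/B)B$ in the first, and insert the third. This gives
$$\|\mathbf e\|_2\le C|r|(1+\vartheta\sqrt N)\le|r|\,N^{1-1/p+o(1)} .$$
Moreover $r\ne0$, since otherwise $\mathbf e=\mathbf f=\mathbf 0$ and $B\le0$.

Hence at most $N^{2-2/p+o(1)}$ indices have $|e_j|>|r|/2$. Call two indices neighbours if some row of $\hat h$ is non-zero at both. Each index has at most $L^6$ neighbours, and $2-2/p<1-\beta$. So there is an $i\in\mathcal I$ such that $|e_j|\le|r|/2$ for $j=i$ and for all neighbours $j$ of $i$. As $f_i\ge0$, we have $r>0$. By (20),
$$\frac r2\le f_i\le L^{-4}\sum_{\mu:\,h_{\mu i}>0}f_{j(\mu)}\le\frac{3r}{2L},$$
which is impossible for large $N$. ∎

## 7. Conclusion

We have determined two limits of the finite threshold of [1], for non-negative i.i.d. coefficients and the inhomogeneity (2). Among power tails with $0<\nu<2$, the threshold is bounded down to and including $\nu=1$. Below this value it is asymptotic to $C_\nu(\log N)^{1-\nu}$ and is set by the capacity of the weakest equation. If only a moment is prescribed, no order below two prevents a logarithmic divergence along a subsequence.

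Two questions remain open. For $1\le\nu<2$ we have proved boundedness but have not located the threshold, and the functional order parameter of [10] may be suited to this task. In Theorem 3 the upper bound is restricted to $\gamma=0$, and its constant $C_0$ is far from optimized. It would be interesting to know whether $2/p-1$ is the exact worst-case value of $\limsup\alpha_c/\log N$.
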